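\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bm}[1]{\boldsymbol{#1}}

\begin{document}

\begin{frontmatter}

\title{A Simple Proof of the Query Bounds for Learning Ordered Multi-Terminal Binary Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Nakamura's theorem that a reduced ordered multi-terminal binary decision diagram (OMTBDD) with $n$ nodes over $m$ variables is exactly learnable with $n$ equivalence and $2n(\lceil\log_2 m\rceil+3n)$ membership queries.
The proof uses a learner with a single update rule, and it lowers the second bound to $n(\lceil\log_2 m\rceil+n)$.
We also give a shortened analysis of the original algorithm.
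\end{abstract}

\end{frontmatter}

\section{Introduction}

An \emph{ordered binary decision diagram (OBDD)} computes a Boolean function by reading variables in a fixed order along a path of an acyclic graph \cite{B86}.
Allowing more than two output values gives an \emph{ordered multi-terminal binary decision diagram (OMTBDD)} \cite{F97}.
In both models a function has one reduced diagram for each variable order. Its edges may skip variables, so its number of nodes $n$ can be far below the number of variables $m$.

This paper concerns the identification of an unknown OMTBDD from equivalence and membership queries \cite{A88}.
Nakamura \cite[Theorem~1]{N23} showed that $n$ queries of the first kind and $2n(\lceil\log_2 m\rceil+3n)$ of the second suffice.
His algorithm, QLearn-OMTBDD, maintains a diagram with string-labeled edges and $m$ classification trees.
The proof follows seven invariants through three procedures, one of them recursive, and then constructs an isomorphism between the hypothesis and the target.

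We prove this learnability result, with a smaller bound, by an argument of about one page (Theorem~\ref{th}).
Our learner stores a set of prefixes and a set of suffixes, and each counterexample adds one prefix and at most two suffixes. Three choices make the proof short.
\begin{itemize}
\item A prefix that resembles no known node reads the next bit as $0$. The hypothesis is then given by a formula, so no edge labels are stored and no edges have to be repaired.
\item The hypothesis advances one variable at a time. An overlooked node and a confusion of two nodes are then found by the same binary search and corrected by the same update.
\item Sink labels are read off from membership queries. Sinks never have to be discovered, and the number of output values plays no role.
\end{itemize}
Since the theorem in \cite{N23} is phrased for QLearn-OMTBDD, we also prove its bounds for that particular algorithm (Theorem~\ref{th:orig}). That proof keeps some of Nakamura's invariants, and it is not needed for Theorem~\ref{th}.

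\paragraph{Related Work}

Tables indexed by prefixes and suffixes go back to Angluin's learner for finite automata \cite{A87}.
From Rivest and Schapire \cite{RS93} we take the use of pairwise distinguished prefixes and the binary search on a counterexample.
Gavald\`a and Guijarro \cite{GG95} gave a polynomial-time learner for OBDDs.
Using classification trees in the style of Kearns and Vazirani \cite{KV94}, Nakamura \cite{N05} obtained for OBDDs the bounds that he later extended to OMTBDDs.
Certifying a node by two suffixes that differ only in their first bit is his \emph{twin test}, and we use it too.
The journal version \cite{N24} of \cite{N23} reports fewer than $2n(\lceil\log_2 m\rceil+2n)$ membership queries; our comments on proofs and pseudocode refer to \cite{N23}.
Mizumoto et al.\ \cite{MTDYS17} use $n(\lfloor\log m\rfloor+4n)$ membership queries for zero-suppressed diagrams, in which skipped variables stand for $0$ by definition.
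Capelli et al.\ \cite{CCMMV26} give an Angluin-style polynomial-time learner for a generalization of OBDDs.

\section{Preliminaries}

Fix $m\geq1$ and the order $x_1,\dots,x_m$.
An \emph{OMTBDD} is a directed acyclic graph with a designated root.
Its sinks carry values in $\{0,\dots,K-1\}$. Every other node, called \emph{internal}, carries a variable and has a $0$-edge and a $1$-edge. Variable indices increase along every path.
For $\bm{a}\in\{0,1\}^m$, the value $D(\bm{a})$ of an OMTBDD $D$ is that of the sink reached from the root by taking the $a_i$-edge at each node labeled $x_i$.

To \emph{reduce} an OMTBDD is to apply the following steps until none is possible: delete an unreachable node; merge two sinks of equal value; merge two internal nodes with the same variable, $0$-successor and $1$-successor; bypass a node whose two successors coincide.
Each step preserves the function and removes a node.
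The only result we take from the literature is that the outcome depends, up to isomorphism, only on the function \cite{B86,F97}.

Throughout, the target $D$ is a reduced OMTBDD with $n$ nodes, of which $N\leq n-1$ are internal. The learner knows $m$ but not $n$.
A \emph{membership query} returns $D(\bm{a})$ for a chosen $\bm{a}$.
An \emph{equivalence query} $\mathrm{EQ}(H)$ on an OMTBDD $H$ returns YES if $H$ and $D$ compute the same function, and otherwise a \emph{counterexample} $\bm{e}$ with $H(\bm{e})\neq D(\bm{e})$.

Bold letters denote binary strings and $\lambda$ is the empty string.
We write $\bm{e}_{>i}$ for $\bm{e}$ with its first $i$ bits removed. Arguments of $D$ are always understood to have length $m$.
A string of length $i<m$ is an \emph{access string} of a node of $D$ labeled $x_{i+1}$ if, as an assignment to $x_1,\dots,x_i$, it leads to that node.
A string of length $m$ is an access string of the sink to which it leads.
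Two properties are immediate.
\begin{itemize}
\item[P1.] If $D(\bm{u}0\bm{w})\neq D(\bm{u}1\bm{w})$, then $\bm{u}$ is an access string of an internal node. Indeed, otherwise the one bit in which the two inputs differ is never read.
\item[P2.] If $\bm{u}$ and $\bm{v}$ are access strings of the same node, then $|\bm{u}|=|\bm{v}|$ and $D(\bm{u}\bm{r})=D(\bm{v}\bm{r})$ for all $\bm{r}$.
\end{itemize}

\section{Node Classification Table}

Let $E$ be a set of nonempty strings, called \emph{tests}.
The \emph{row} of a string $\bm{u}$ with $|\bm{u}|<m$ lists the values $D(\bm{u}\bm{r})$ for the tests $\bm{r}$ of length $m-|\bm{u}|$.
Two strings \emph{agree} if they have the same length and the same row.
A string $\bm{u}$ \emph{branches} if $D(\bm{u}0\bm{w})\neq D(\bm{u}1\bm{w})$ for some tests $0\bm{w},1\bm{w}\in E$.

Agreement is an equivalence relation, and a string that agrees with a branching string also branches.
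When tests are added, branching strings still branch and disagreeing strings still disagree.

\begin{example}\label{ex}
Let $m=3$ and let $D$ compute $x_2(1+x_1x_3)\in\{0,1,2\}$.
For $E=\{00,10\}$, the strings $0$ and $1$ both have the row $(0,1)$, so they agree and they branch.
The test $11$ would separate them, as $D(011)=1$ and $D(111)=2$.
\end{example}

\section{Algorithm}

\subsection{Hypothesis Data Structure}

Besides $E$, the learner keeps a set $V$ of strings of length less than $m$, called \emph{ids}. Put
\[
U=\{0^j\mid 0\leq j\leq m\}\ \cup\ \{\bm{v}10^j\mid \bm{v}\in V,\ 0\leq j<m-|\bm{v}|\},
\]
where $0^j$ is the string of $j$ zeros. The learner maintains three conditions.
\begin{itemize}
\item[C1.] $V\subseteq U$.
\item[C2.] Every id branches.
\item[C3.] No two distinct ids agree.
\end{itemize}

The OMTBDD $S(V,E)$ has node set $U$ and root $\lambda$.
A node $\bm{u}$ of length $m$ is a sink of value $D(\bm{u})$.
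A shorter node $\bm{u}$ is labeled $x_{|\bm{u}|+1}$, and its $b$-edge leads to
\[
\delta(\bm{u},b)=
\begin{cases}
\bm{v}b & \text{if $\bm{u}$ agrees with an id $\bm{v}$,}\\
\bm{u}0 & \text{if $\bm{u}$ agrees with no id.}
\end{cases}
\]
The id $\bm{v}$ is unique by C3.
Appending $0$ to a member of $U$ shorter than $m$ gives a member of $U$. Hence $\bm{u}0\in U$ and, by C1, $\bm{v}0\in U$. Also $\bm{v}1\in U$ by definition.
So $S(V,E)$ is well defined.
To build it one needs only the \emph{table} of the values
\[
D(\bm{u}\bm{r})\qquad(\bm{u}\in U,\ \ \bm{r}\in E\cup\{\lambda\},\ \ |\bm{u}\bm{r}|=m).
\]

\subsection{Pseudocode}

Algorithm~\ref{alg} is the whole learner. Table entries are stored, so each is asked only once.

\begin{algorithm}[ht]
\caption{Table-OMTBDD()}\label{alg}
\begin{algorithmic}[1]
\STATE $V\gets\emptyset$, $E\gets\emptyset$
\LOOP
\STATE Ask for the missing table entries, and reduce $S(V,E)$ to obtain $H$.
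\STATE Ask $\mathrm{EQ}(H)$. On YES, \textbf{return} $H$; otherwise let $\bm{e}$ be the counterexample.
\STATE Let $\bm{u}_0=\lambda,\bm{u}_1,\dots,\bm{u}_m$ be the path of $\bm{e}$ in $S(V,E)$.
\STATE By binary search, find $i<m$ with $D(\bm{u}_i\bm{e}_{>i})\neq D(\bm{u}_{i+1}\bm{e}_{>i+1})$.\label{line:search}
\STATE Add $\bm{u}_i$ to $V$, and add $0\bm{e}_{>i+1}$ and $1\bm{e}_{>i+1}$ to $E$.\label{line:update}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Example of Algorithm Execution}

The target of Example~\ref{ex} has four internal nodes. One run on it is shown below, with $d_i=D(\bm{u}_i\bm{e}_{>i})$.
\begin{center}
\begin{tabular}{cccccc}
\hline
round & $H$ & $\bm{e}$ & $d_0,d_1,d_2,d_3$ & new id & new tests\\
\hline
1 & $0$ & $010$ & $1,1,0,0$ & $0$ & $00,\ 10$\\
2 & $x_2$ & $111$ & $2,1,1,1$ & $\lambda$ & $011,\ 111$\\
3 & $x_2$ & $111$ & $2,2,1,1$ & $1$ & $01,\ 11$\\
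4 & $x_2$ & $111$ & $2,2,2,1$ & $11$ & $0,\ 1$\\
5 & $D$ & (YES) & & &\\
\hline
\end{tabular}
\end{center}
In round 3 the string $1$ is separated from the id $0$, with which it had agreed.
In rounds 1, 2 and 4 a string that agreed with no id is found to branch.

\subsection{Correctness and Efficiency}

\begin{theorem}\label{th}
Let $D$ be any reduced OMTBDD with $n$ nodes over $m\geq1$ variables.
Table-OMTBDD outputs $D$ after at most $n$ equivalence queries and at most $n(\lceil\log_2 m\rceil+n)$ membership queries.
In particular, it asks fewer than $2n(\lceil\log_2 m\rceil+3n)$ membership queries.
\end{theorem}
\begin{proof}
The proof is in \ref{thproof}.
\end{proof}

\begin{remark}
Every hypothesis $H$ is a reduced OMTBDD with at most $n$ nodes.
Indeed, internal nodes that agree with no id are bypassed, and those that agree with the same id are merged. At most $|V|\leq N$ of them remain, and all sink values are values of $D$.

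The time bound $O(nm(\log m+n))$ of \cite{N23} also holds, if a string operation costs $O(m)$ and a lookup by function value costs $O(1)$.
Keep the rows of each length in a trie.
A round asks $O(\log m+n)$ queries and builds a layered diagram with at most $n$ nodes in each of its $m+1$ layers. This diagram is reduced in time $O(mn)$ by bucket sorting the successor pairs, layer by layer from the sinks.
\end{remark}

\begin{theorem}[Nakamura \cite{N23}]\label{th:orig}
If $D$ is not constant, then QLearn-OMTBDD outputs $D$ after at most $n$ equivalence queries and at most $2n(\lceil\log_2 m\rceil+3n)$ membership queries.
\end{theorem}
\begin{proof}
The proof is in \ref{origproof}.
\end{proof}

On a constant target, where $n=1$, QLearn-OMTBDD tries the constant $0$ and then, if necessary, the correct constant. It therefore asks two equivalence queries when the constant is nonzero. Theorem~\ref{th} has no such exception.

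\section{Conclusions and Future Work}

Once unrecognized prefixes are extended by zeros, one update rule learns OMTBDDs, and each counterexample reveals exactly one new internal node of the target.
The quadratic part of the cost comes from filling in whole rows.
It would be interesting to know how much of it can be saved by asking only for selected entries, without lengthening the proof.

\appendix

\section{Proof of Theorem~\ref{th}}\label{thproof}

\begin{lemma}\label{lem}
Suppose that C1--C3 hold and a counterexample $\bm{e}$ is received.
Then Line~\ref{line:search} succeeds with at most $\lceil\log_2 m\rceil$ membership queries, and Line~\ref{line:update} increases $|V|$ by one and preserves C1--C3.
\end{lemma}

\begin{proof}
Put $d_i=D(\bm{u}_i\bm{e}_{>i})$. Without any query we know that
\[
d_0=D(\bm{e})\neq H(\bm{e})=D(\bm{u}_m)=d_m.
\]
Starting from $[0,m]$, repeatedly halve an interval $[s,t]$ with $d_s\neq H(\bm{e})=d_t$.
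After at most $\lceil\log_2 m\rceil$ queries this gives $i$ with $d_i\neq d_{i+1}$.
Write $\bm{u}=\bm{u}_i$ and $\bm{e}_{>i}=b\bm{w}$ with $b\in\{0,1\}$. The new tests are $0\bm{w}$ and $1\bm{w}$, and
\begin{equation}\label{break}
D(\bm{u}b\bm{w})\neq D(\delta(\bm{u},b)\,\bm{w}).
\end{equation}

\emph{Case 1: before the update, $\bm{u}$ agrees with an id $\bm{v}$.}
Then $\bm{u}$, like $\bm{v}$, branches and disagrees with every id other than $\bm{v}$.
Since $\delta(\bm{u},b)=\bm{v}b$, inequality (\ref{break}) says that the new test $b\bm{w}$ separates $\bm{u}$ from $\bm{v}$ as well.

\emph{Case 2: before the update, $\bm{u}$ agrees with no id.}
Since $\delta(\bm{u},b)=\bm{u}0$, inequality (\ref{break}) forces $b=1$ and says that $\bm{u}$ branches on the new tests.

In both cases, after the update $\bm{u}$ branches and disagrees with every old id. In particular, it is not an old id.
The old ids still branch and still disagree with one another, so C2 and C3 hold.
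C1 holds because $\bm{u}\in U$ and $U$ only grows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
C1--C3 hold for $V=E=\emptyset$, and hence throughout by Lemma~\ref{lem}.
By C2 and P1, every id is an access string of an internal node of $D$. By C3 and P2, these nodes are distinct.
Thus $|V|\leq N$, and by Lemma~\ref{lem} the algorithm receives $k\leq N$ counterexamples in all.
Equivalence query number $k+1\leq n$ is answered YES.
The output is reduced and computes the same function as $D$, so it is $D$.

The table only grows, so it suffices to count its final entries.
List the final ids as $\bm{v}_1,\dots,\bm{v}_k$ in order of nondecreasing length.
The members of $U$ of length $i$ are $0^i$ and one string for each id shorter than $i$.
So at most $j$ of them have length $|\bm{v}_j|$, and the two tests added with $\bm{v}_j$ account for at most $2j$ entries.
The sinks account for $k+1$ more.
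Including the binary searches, the number of membership queries is at most
\begin{align*}
\sum_{j=1}^{k}2j+(k+1)+k\lceil\log_2 m\rceil
&=(k+1)^2+k\lceil\log_2 m\rceil\\
&\leq n(\lceil\log_2 m\rceil+n).\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{th:orig}}\label{origproof}

We first recall QLearn-OMTBDD from \cite{N23}. Let $\dot{\bm{r}}$ denote $\bm{r}$ with its first bit flipped.

\paragraph{Data}
The hypothesis nodes are named by ids, which now include sinks: node $\bm{v}$ is labeled $x_{|\bm{v}|+1}$, or $D(\bm{v})$ if $|\bm{v}|=m$.
The root $\lambda$ may be a dummy with one edge, in which case it is not counted as an id.
An edge $(\bm{p},\bm{p}')$ has a label of length $|\bm{p}'|-|\bm{p}|$, and evaluation uses only the first bit of the label.

Strings of length $j$ are classified by a tree $T_j$.
For $1\leq j<m$, it has a chain of twin tests ending in a leaf $\mu$.
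A string $\bm{a}$ \emph{passes} the twin test $\bm{r}$ if $(D(\bm{a}\bm{r}),D(\bm{a}\dot{\bm{r}}))$ is a prescribed pair of distinct values.
It then leaves the chain for a subtree of single tests, each asking one value $D(\bm{a}\bm{r}')$, whose leaves are ids.
The tree $T_m$ has just the single test $\lambda$.
We write $T(\bm{a})$ for the leaf reached, and call $\bm{a}$ \emph{stuck} if its answer at a single test has no edge.

\paragraph{Edges}
To \emph{attach} an edge from $\bm{p}$ with label $\bm{q}$ is to direct it to $T(\bm{p}\bm{q})$.
If $\bm{p}\bm{q}$ is stuck, it first becomes a new id with a leaf at the place where it is stuck. Unless it is a sink, it receives its edges by two calls of AddEdge.\footnote{These calls need strings of length $m-|\bm{p}\bm{q}|$ with different first bits. The printed pseudocode passes its own argument on unchanged. Any choice of the right length works in the proof.}
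For $|\bm{p}\bm{t}|=m$, AddEdge$(\bm{p},\bm{t})$ attaches an edge from $\bm{p}$ labeled by the shortest nonempty prefix $\bm{q}$ of $\bm{t}$ for which $\bm{p}\bm{q}$ is not classified as $\mu$.

\paragraph{Start}
Two equivalence queries on constants, two membership queries and a binary search give $\bm{v},\bm{r}$ with $D(\bm{v}\bm{r})\neq D(\bm{v}\dot{\bm{r}})$.
The first ids are $\bm{v}$, $\bm{v}\bm{r}$ and $\bm{v}\dot{\bm{r}}$, classified by the twin test $\bm{r}$ and the single test $\lambda$.
The edge labels are $\bm{r}$, $\dot{\bm{r}}$ and, if the root is a dummy, $\bm{v}$.

\paragraph{Update}
A counterexample $\bm{e}$ is used until it is classified correctly, and then a new equivalence query is asked.
In each update, a binary search finds an edge $(\bm{p},\bm{p}')$ with label $\bm{q}$ on the path of $\bm{e}$ such that
$D(\bm{p}\bm{e}_{>|\bm{p}|})\neq D(\bm{p}'\bm{s})$, where $\bm{s}=\bm{e}_{>|\bm{p}'|}$.
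\begin{itemize}
\item \emph{NodeSplit} is used if $D(\bm{p}\bm{q}\bm{s})\neq D(\bm{p}'\bm{s})$.
The leaf $\bm{p}'$ is replaced by the single test $\bm{s}$, whose answer $D(\bm{p}'\bm{s})$ leads to $\bm{p}'$.
All edges into $\bm{p}'$ are attached anew, beginning with the one just found.
\item \emph{NewBranchingNode} is used otherwise.
A second binary search, between $\bm{p}\bm{e}_{>|\bm{p}|}$ and $\bm{p}\bm{q}\bm{s}$, finds a prefix $\bm{v}$ of $\bm{p}\bm{q}$ with $|\bm{p}|\leq|\bm{v}|<|\bm{p}'|$ such that $\bm{p}\bm{q}$ and $\bm{e}$ differ in bit $|\bm{v}|+1$ and $D(\bm{v}\bm{r})\neq D(\bm{v}\dot{\bm{r}})$ for $\bm{r}=\bm{e}_{>|\bm{v}|}$.
If $\bm{v}=\bm{p}$, then $\bm{e}$ took an edge whose first bit it does not share, so $\bm{p}$ is the dummy, and it becomes an id.
If not, $\bm{v}$ becomes an id subdividing the edge, and the twin test $\bm{r}$, with the values and the leaf of $\bm{v}$, is appended to the chain of $T_{|\bm{v}|}$.
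Every other edge whose source and label spell a prefix now classified as $\bm{v}$ is cut there and directed to $\bm{v}$.
In either case AddEdge$(\bm{v},\bm{r})$ is called.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:orig}]
We verify the following part of Nakamura's invariants, which holds at the start.
\begin{itemize}
\item[(a)] Every id $\bm{v}$ is an access string in $D$, and $T(\bm{v})=\bm{v}$ unless $\bm{v}=\lambda$.
\item[(b)] If an edge $(\bm{p},\bm{p}')$ with label $\bm{q}$ is not waiting to be attached, then $T(\bm{p}\bm{q})=\bm{p}'$, and $T(\bm{p}\bm{q}')=\mu$ for all nonempty proper prefixes $\bm{q}'$ of $\bm{q}$.
\end{itemize}
AddEdge terminates because its recursive calls are on longer ids, and its edges satisfy (b) by construction.
Every new id has length $m$ or gives distinct values on some pair $\bm{r},\dot{\bm{r}}$, so it is an access string by P1.
It remains to check the three ways in which a tree changes.
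A leaf added for a stuck string classifies that string as itself, and affects only stuck strings.
A new single test affects only strings classified as $\bm{p}'$; it keeps $T(\bm{p}')=\bm{p}'$, and the edges concerned are attached anew.
A new twin test affects only strings classified as $\mu$. These include $\bm{v}$ by (b), so now $T(\bm{v})=\bm{v}$. The edges concerned are subdivided or cut at $\bm{v}$, and the retained parts satisfy (b).

By (a) and P2, distinct ids lead to distinct nodes of $D$, so there are at most $n$ ids.
Every update creates one, since $\bm{p}\bm{q}$ is stuck in NodeSplit.
Hence there are at most $n-3$ updates and at most $2+(n-3)+1=n$ equivalence queries.
The last hypothesis reduces to $D$ and has at most $n$ nodes, so it already is $D$.

Put $L=\lceil\log_2 m\rceil$.
Each update adds at most one test, so there are at most $n-1$ tests. There are at least two sinks, so there are at most $2n-3$ edges.
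A call of AddEdge, apart from its recursive calls, uses each tree at most once and asks at most $2(n-1)$ queries.
Charge each new id with the calls that create its edges, and charge the first id of an update with the other queries of that update.
Including the queries for $D(\bm{e})$ and $D(\bm{p}\bm{q}\bm{s})$, the first id pays at most
\begin{align*}
L+2+(2n-3)+4(n-1)&\quad\text{in NodeSplit,}\\
2L+2+2(2n-3)+2(n-1)&\quad\text{in NewBranchingNode,}
\end{align*}
and any further id pays at most $4(n-1)$.
All of these are below $2L+6n$, and the start costs at most $L+2$.
The total is at most $L+2+(n-3)(2L+6n)\leq 2n(L+3n)$.
\end{proof}

\end{document}
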